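# Near-Optimal Offline Constrained Multi-Objective Reinforcement Learning via Tempered Pessimistic Dual Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline constrained multi-objective RL, a fixed dataset must yield a policy whose expected cost vector lies in a convex set and minimizes a convex preference function. Wu et al. (2021) bound the suboptimality and the constraint violation by the sum of the model uncertainties along the optimal trajectory. We show that uncertainties can be added in quadrature, and that transition distributions need not be estimated accurately. For tabular models and independent trajectories, our Tempered Pessimistic Dual Iteration (TEPID) competes with every policy $\pi$ up to $\widetilde O\big(H\,\mathbb E_\pi\min\{1,(\sum_h 1/n_h(s_h,a_h))^{1/2}\}\big)$, where $H$ is the horizon and $n_h$ are the visit counts. The numbers of states, actions and objectives enter only through logarithms. No coverage condition or minimum sample size is required. For uniform counts, the earlier bound improves by a factor of $\sqrt{SH}$ up to logarithms, where $S$ is the number of states. We prove a matching lower bound for every profile of counts. We also strengthen the earlier theorem in its full generality, which includes adaptively collected data and arbitrary state spaces.

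## 1 Introduction

Sequential decisions are often judged by many criteria at once. A treatment plan, for instance, should be effective while keeping each of many side effects below a tolerance. Such plans are usually learned from past records, which describe some situations thousands of times and others never. A useful guarantee should therefore depend on the records that are actually available.

Wu et al. (2021) formalized this problem as the offline constrained multi-objective Markov decision process (CMOMDP). Their main theorem bounds the error of Pessimistic Dual Iteration (PEDI), up to scaling and optimization error, by

$$\sum_{h=1}^H\mathbb E_{\pi^*}\Big[H\int\Gamma^{\mathcal P}_h(s_h,a_h,s')\,ds'+\|\Gamma^{\mathbf c}_h(s_h,a_h)\|_\infty\Big].\tag{1}$$

Here $\Gamma^{\mathcal P}$ and $\Gamma^{\mathbf c}$ are entrywise confidence widths for the transitions and costs. The integral dominates the $\ell_1$ error of the estimated transition. With $n\ge S$ samples at each step and state-action pair, (1) is thus at least of order $H^2\sqrt{S/n}$ in the worst case. For a single objective, the optimal rate is $H^{3/2}/\sqrt n$.

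Three obstacles arise in closing this gap for an arbitrary dataset.

(i) The dual variable depends on the samples from all steps. This destroys the backward independence that removes $\sqrt S$ for a single objective.

(ii) Accurate scalarized values do not suffice. Policies with equal scalarized values can have very different cost vectors.

(iii) The usual variance-dependent penalties change with the dual variable, so they do not define a single convex-concave game.

This leads to the following question.

*What accuracy do the visit counts of a dataset permit in constrained multi-objective RL?*

Our answer is expressed through the *path uncertainty*

$$\mathrm{PathUncert}(\pi)=\mathbb E_\pi\Big[\min\Big\{1,\Big(\sum_{h=1}^H\frac1{n_h(s_h,a_h)}\Big)^{1/2}\Big\}\Big],\qquad \tfrac10=\infty.\tag{2}$$

We make four contributions.

(i) Our main result, Theorem 2, replaces (1) by $\widetilde O(H\cdot\mathrm{PathUncert}(\pi))$ for tabular models and independent trajectories. It holds against all comparators $\pi$ simultaneously.

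(ii) Theorem 3 shows that this bound is optimal up to logarithms for every distribution of count sequences.

(iii) Theorem 1 gives a quadrature bound for general models under compliance alone. It contains (1) up to a constant.

(iv) None of these results needs a monotone preference function or a lower target set, both of which PEDI requires.

To our knowledge, Theorem 2 is the first coverage-free guarantee for CMOMDPs with the optimal horizon dependence and no polynomial factor in the numbers of states and objectives.

### 1.1 Related works

**Constrained RL.** The closest work is Wu et al. (2021). We keep their problem and their use of convex conjugates, which also appears in Yu et al. (2021). Vaswani et al. (2022) obtain minimax rates for one constraint with a generative model. For offline discounted problems with several linear constraints, Chen et al. (2022) prove upper and lower bounds under single-policy concentrability that differ by a factor of the effective horizon. Our Corollary 1 has no such gap in the episodic setting. Hong and Tewari (2024) and Ko et al. (2025) treat function approximation under partial coverage assumptions.

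**Multi-objective RL.** Wang (2026) shows that uniform samples from a generative model support all *linear* preferences at a cost logarithmic in the number of objectives. That proof chains value increments over sup-norm covers of the rewards, an idea that our Lemma 4 also uses. Because of obstacle (ii), guarantees for linear preferences do not by themselves handle nonlinear preferences or constraints.

**Offline RL.** Uncertainty quantifiers and compliance come from Jin et al. (2021). Minimax rates for one objective are due to Xie et al. (2021) and Li et al. (2024), and we use a variant of the subsampling device of the latter. The single-objective bound of Yin and Wang (2021) depends on variances. It is finer than (2) on low-variance instances, but requires a minimum sample size.

**Techniques.** Geometrically increasing regularization comes from stochastic convex optimization (Allen-Zhu, 2018; Feldman et al., 2020), and Bassily et al. (2023) apply it to saddle points. We combine it with KL-regularized planning (Geist et al., 2019) and a decreasing pessimistic penalty. Lemma 5 joins the total-variance argument (Azar et al., 2013; see Xi and Xie, 2026, for a version with residuals) to the proof of Fefferman's martingale inequality (Garsia, 1973). It is related to Hellinger-process bounds on total variation (Jacod and Shiryaev, 2003).

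### 1.2 Notations

Throughout, $\|\cdot\|$ is either the Euclidean norm or the maximum norm on $\mathbb R^D$, and $\Theta$ is the unit ball of the dual norm. We set $D_0=1$ in the first case and $D_0=D$ in the second. For finite spaces, $S=|\mathcal S|$ and $A=|\mathcal A|$. A *triple* is an element $(h,s,a)$ of $[H]\times\mathcal S\times\mathcal A$. The notation $\widetilde O$ hides logarithmic factors.

## 2 Preliminaries

### 2.1 Constrained multi-objective Markov decision process (CMOMDP)

An episode has $H$ steps and starts at a fixed state $s_1$. Each triple $(h,s,a)$ has a joint law for the next state and a random cost vector of norm at most $1$. The next state has law $P_h(\cdot\mid s,a)$, and the cost has mean $c_h(s,a)\in\mathbb R^D$. A policy maps state-action histories to action distributions, so mixed policies are included. Its value is $V^\pi=\mathbb E_\pi\sum_hc_h(s_h,a_h)$.

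Let $g:\mathbb R^D\to\mathbb R$ be convex and 1-Lipschitz, and let $\mathcal W^*$ be closed and convex. Let $\pi^*$ minimize $g(V^\pi)$ subject to $V^\pi\in\mathcal W^*$. We measure

$$\mathrm{SubOpt}(\pi)=g(V^\pi)-g(V^{\pi^*}),\qquad \mathrm{Violation}(\pi)=\operatorname{dist}(V^\pi,\mathcal W^*).$$

The maximum norm covers MDPs with many linear constraints. Wu et al. use costs in $[0,1]^D$ with the Euclidean norm. Rescaling to their convention multiplies our bounds by $\sqrt D$, a factor that their theorem also contains.

**Assumption 1.** *For a known $\rho>0$, every policy satisfies $\mathrm{SubOpt}(\pi)\ge-\frac\rho2\mathrm{Violation}(\pi)$.*

This is the consequence of the geometric Slater condition that Wu et al. use (their Lemma 4), with the same $\rho$. We need it only to separate the violation from the suboptimality.

### 2.2 Offline learning

A dataset is *compliant* if, given everything recorded earlier and the current triple, each cost and next state follow the law of the model. In the tabular case, $n_h(s,a)$ denotes the number of samples at a triple. Our main theorem uses the following stronger condition.

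**Assumption 2 (Independent data).** *One of the following holds.*

*(a) Fixed design: the counts $n_h(s,a)\le N$ are deterministic and all samples are independent.*

*(b) The dataset consists of $N$ independent trajectories, each generated by its own unknown policy.*

In both cases the counts may be arbitrarily uneven, or zero.

## 3 Tempered Pessimistic Dual Iteration (TEPID)

Section 3.1 reduces the problem to a single convex objective. Section 3.2 introduces a penalty based on an uncertainty counter. Section 3.3 adds the tempering scheme that removes the factor $\sqrt S$.

### 3.1 Primal-dual formulation

Define the convex 1-Lipschitz function

$$F(x)=\frac{g(x)+\rho\operatorname{dist}(x,\mathcal W^*)}{1+\rho}.$$

**Lemma 1.** *If $F(V^{\pi})\le F(V^{\pi^*})+\epsilon$, then $\mathrm{SubOpt}(\pi)\le(1+\rho)\epsilon$. Under Assumption 1, also $\mathrm{Violation}(\pi)\le\frac2\rho(1+\rho)\epsilon$.*

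*Proof of Lemma 1.* The hypothesis reads $\mathrm{SubOpt}(\pi)+\rho\,\mathrm{Violation}(\pi)\le(1+\rho)\epsilon$. Use $\mathrm{Violation}(\pi)\ge0$ for the first claim and Assumption 1 for the second. □

From now on, only the convexity and Lipschitz continuity of $F$ matter. Let $F^*(\theta)=\max_{\|x\|\le2H}\{\theta^\top x-F(x)\}$. Since the subgradients of $F$ lie in $\Theta$,

$$F(x)=\max_{\theta\in\Theta}\{\theta^\top x-F^*(\theta)\}\qquad\text{for }\|x\|\le2H.\tag{3}$$

### 3.2 General CMOMDPs

Here the state and action spaces are arbitrary, and all maps are assumed measurable. Let $\widehat P_h$ be estimated probability kernels and $\widehat c_h$ estimated costs.

**Definition 1 (Variance-aware $\xi$-uncertainty quantifier).** *Nonnegative functions $(\Gamma^\sigma_h,\Gamma^0_h,\Gamma^c_h)$ form such a quantifier if the following event $\mathcal E$ has probability at least $1-\xi$. At every triple and for every $f:\mathcal S\to[0,1]$,*

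$$|(\widehat P_h-P_h)f|\le\Gamma^\sigma_h\sqrt{\operatorname{Var}_{P_h}(f)}+\Gamma_h^0,\qquad\|\widehat c_h-c_h\|\le\Gamma^c_h.$$

We attach a counter to each trajectory. With the widths evaluated at $(s_h,a_h)$, set

$$y_1=0,\qquad y_{h+1}=\min\Big\{1,\sqrt{y_h^2+100(\Gamma_h^\sigma)^2}+10\Gamma^0_h+\Gamma_h^c/H\Big\}.\tag{4}$$

Write $\widehat{\mathbb E}_\pi$ for expectation under $\widehat P$. The output is any $\eta$-approximate minimizer of

$$F(\widetilde V^\pi)+5H\,\widehat{\mathbb E}_\pi[y_{H+1}],\qquad\text{where }\ \widetilde V^\pi=\widehat{\mathbb E}_\pi\sum_h\widehat c_h(s_h,a_h)\mathbf 1\{y_{h+1}<1\}.\tag{5}$$

The penalty is an additive cost on the augmented state $(s,y)$, and it does not depend on the dual variable. By (3), the dual iteration of Wu et al. applies. It reaches $\eta=\widetilde O(H/\sqrt T)$ in $T$ rounds, with exponentiated gradient updates in the case of the maximum norm.

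### 3.3 Tabular CMOMDPs

Fix $\xi\in(0,1)$ and define the logarithmic quantities

$$K=\lceil\log_2(6HN\log(eA))\rceil,\qquad \iota=\log\frac{4(K+1)D_0SAHN}{\xi},$$

$$\omega=3\iota\log(2D_0+1),\qquad\Lambda=50(4K+5)^2\omega.$$

The temperatures, penalty weights and optimization tolerance are

$$\lambda_k=\frac{2^{k-1}}{\sqrt N\log(eA)},\qquad\beta_k=\big(4(K-k)+6\big)H,\qquad\eta=\frac H{K\sqrt N}.$$

**Folds.** Under Assumption 2(a), put $\widetilde n=n$. Under Assumption 2(b), label each trajectory *main* or *auxiliary* by a fair coin. At each triple, put $\widetilde n=\lfloor n^{\rm aux}/3\rfloor$ if $n^{\rm aux}\ge8\iota$, and $\widetilde n=0$ otherwise. Keep the first $\widetilde n$ main samples. If there are too few, return any policy.

At each triple, split the retained samples in order into folds $0,\dots,K$ of size $m=\lfloor\widetilde n/(K+1)\rfloor$. Fold $0$ gives the empirical mean costs $\widehat c$, and fold $k\ge1$ gives the empirical kernel $\widehat P^k$. Where $m=0$, set $\widehat c=0$ and let $\widehat P^k$ be any fixed distribution.

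**Counter.** Define

$$\gamma_h(s,a)=\min\Big\{1,\frac1N\Big\lceil\frac{N\Lambda}{m_h(s,a)}\Big\rceil\Big\},\qquad z_1=0,\qquad z_{h+1}=\min\{1,z_h+\gamma_h(s_h,a_h)\},$$

with $\gamma=1$ where $m=0$. The counter takes values in $\{0,1/N,\dots,1\}$. We call step $h$ *live* if $z_{h+1}<1$.

**Algorithm 1** Soft pessimistic planning at stage $k$, for $\theta\in\mathbb R^D$.

Set $v^\theta_{H+1}=0$. For $h=H,\dots,1$ and all $(s,z,a)$, put $z'=\min\{1,z+\gamma_h(s,a)\}$ and compute

$$\begin{aligned}
r_h^\theta(s,z,a)&=\theta^\top\widehat c_h(s,a)\mathbf 1\{z'<1\}+(\beta_k+H)(\sqrt{z'}-\sqrt z),\\
q_h^\theta(s,z,a)&=r_h^\theta(s,z,a)+\textstyle\sum_{s'}\widehat P^k_h(s'\mid s,a)\,v^\theta_{h+1}(s',z'),\\
v_h^\theta(s,z)&=-\lambda_k\log\textstyle\sum_a\pi^k_h(a\mid s,z)\,e^{-q_h^\theta(s,z,a)/\lambda_k},\\
\pi^\theta_h(a\mid s,z)&=\pi_h^k(a\mid s,z)\,e^{(v_h^\theta(s,z)-q_h^\theta(s,z,a))/\lambda_k}.
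\end{aligned}$$

Return $\pi^\theta$ and $\mathsf D_k(\theta)=v_1^\theta(s_1,0)-F^*(\theta)$.

**Algorithm 2** Tempered Pessimistic Dual Iteration (TEPID).

1. Form the folds, and let $\pi^1$ be the uniform policy.
2. For $k=1,\dots,K$, find $\theta^k\in\Theta$ with $\mathsf D_k(\theta^k)\ge\max_\Theta\mathsf D_k-\eta$, and set $\pi^{k+1}=\pi^{\theta^k}$.
3. Return $\widehat\pi=\pi^{K+1}$.

The value $v_1^\theta(s_1,0)$ is the optimum of a KL-regularized control problem whose cost is affine in $\theta$. It is therefore concave in $\theta$. Its gradient has norm at most $H$ and is computed by dynamic programming. Each stage thus takes $\widetilde O(N)$ mirror ascent steps, and TEPID runs in polynomial time given a first-order oracle for $F^*$. The output is Markov in the state and one scalar counter.

## 4 Theoretical results

We treat general models in Section 4.1. Section 4.2 contains the main theorem, its consequence under coverage, and the lower bound.

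### 4.1 Results of general CMOMDPs

**Theorem 1 (General CMOMDPs).** *On the event $\mathcal E$, every $\eta$-approximate minimizer $\widehat\pi$ of (5) satisfies, for all policies $\pi$,*

$$F(V^{\widehat\pi})\le F(V^\pi)+\eta+150H\,\mathbb E_\pi\min\Big\{1,\Big(\sum_h(\Gamma_h^\sigma)^2\Big)^{1/2}+\sum_h\Big(\Gamma^0_h+\frac{\Gamma_h^c}H\Big)\Big\}.$$

*Proof of Theorem 1.* See Appendix A.1. □

To compare with (1), suppose the transition densities obey $|\widehat p-p|\le\Gamma^{\mathcal P}$. At the price of doubling $\Gamma^{\mathcal P}$, we may take $\widehat p$ to be a probability density. Let $B$ be any set of next states on which $\widehat p>0$ and $\widehat p\ge2\Gamma^{\mathcal P}$, so that $p\ge\widehat p/2$ on $B$. Cauchy–Schwarz, applied to $\int(\widehat p-p)(f-Pf)$, permits

$$\Gamma^\sigma=\Big(2\int_B(\Gamma^{\mathcal P})^2/\widehat p\Big)^{1/2},\qquad\Gamma^0=\int_{B^c}\Gamma^{\mathcal P}.$$

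With $B=\emptyset$, Theorem 1 and Lemma 1 recover the main theorem of Wu et al. up to a constant, including its linear kernel case. Other choices of $B$ move uncertainty under the square root, where $H$ equal terms contribute $\sqrt H$ rather than $H$.

Definition 1 is still uniform over $f$, so its tabular widths grow with $S$. The next subsection removes this loss.

### 4.2 Results of tabular CMOMDPs

All expectations below refer to the true kernel. Define

$$U(\pi)=\mathbb E_\pi\sqrt{z_{H+1}},\qquad\overline V^\pi=\mathbb E_\pi\sum_h\widehat c_h(s_h,a_h)\mathbf 1\{z_{h+1}<1\}.$$

Let $\mathrm{KL}(\pi\|\pi')=\mathbb E_\pi\sum_h\log(\pi_h/\pi'_h)$ be the relative entropy between the trajectory laws. We track the potential

$$\Phi_k=\min_\pi\big\{F(\overline V^\pi)+\beta_kU(\pi)+\lambda_k\mathrm{KL}(\pi\|\pi^k)\big\}.\tag{6}$$

**Lemma 2 (Doubling the temperature).** *Under Assumption 2(a), for each $k\in[K]$, we have $\Phi_{k+1}\le\Phi_k+2\eta$ with probability at least $1-\xi/(K+1)$.*

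*Proof of Lemma 2.* See Appendix A.2. □

**Theorem 2 (Suboptimality and constraint violation for tabular CMOMDPs).** *Suppose Assumption 2 holds, and let*

$$\kappa=(4K+8)\sqrt{96(K+1)\Lambda}=O\Big(K^{5/2}\sqrt{\iota\log(2D_0+1)}\Big).$$

*With probability at least $1-\xi$, the output of TEPID satisfies*

$$F(V^{\widehat\pi})\le\min_\pi\big\{F(V^\pi)+\kappa H\cdot\mathrm{PathUncert}(\pi)\big\}.\tag{7}$$

*On this event,*

$$\mathrm{SubOpt}(\widehat\pi)\le(1+\rho)\kappa H\cdot\mathrm{PathUncert}(\pi^*),$$

*and, under Assumption 1,*

$$\mathrm{Violation}(\widehat\pi)\le\tfrac2\rho(1+\rho)\kappa H\cdot\mathrm{PathUncert}(\pi^*).$$

*Proof of Theorem 2.* The full proof is in Appendix A.3. We outline its two steps.

*First step: one stage.* A saddle point $(\pi^\circ,\theta^\circ)$ of (6) is independent of fold $k$. We need concentration only at the single multiplier $\theta^\circ$, and for all multipliers along the single policy $\pi^\circ$. Both statements cost only logarithms. Together they give

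$$\lambda_k\mathrm{KL}(\pi^\circ\|\pi^{k+1})\le2HU(\pi^\circ)+\eta.$$

Lowering the penalty weight by $4H$ therefore pays for doubling the temperature.

*Second step: the two ends.* The first temperature is negligible, so $\Phi_1$ is essentially at most the right side of (7). The last temperature is so large that the minimizer in $\Phi_{K+1}$ is close to $\widehat\pi$ in total variation. This controls the whole value vector of $\widehat\pi$, although the algorithm never certifies that vector. □

With $n$ samples at every triple, the error in (7) is $\widetilde O(H^{3/2}/\sqrt n)$, against $H^2\sqrt{S/n}$ in (1). A comparator that meets an unvisited triple with probability $p$ pays at most $\kappa Hp$ for that event.

We next express the bound through visitation measures.

**Corollary 1 (Dataset with sufficient coverage).** *Under Assumption 2(b), let $\bar d_h$ be the average visitation measure of the behavior policies, and let $d_h^*$ be that of $\pi^*$. Put $C^*=\sum_{h,s,a}d_h^*(s,a)/\bar d_h(s,a)$, with $0/0=0$. With probability at least $1-2\xi$,*

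$$F(V^{\widehat\pi})-F(V^{\pi^*})\le\kappa H\sqrt{8\iota C^*/N}.$$

*Proof of Corollary 1.* See Appendix A.4. □

If $d^*/\bar d\le\varsigma$ and $d^*$ is supported on $M$ triples, then $C^*\le\varsigma M$. The error is thus always $\widetilde O(\sqrt{\varsigma H^3SA/N})$. Apart from factors in $\rho$ and $D$, the tabular case of Corollary 1 of Wu et al. gives $\widetilde O(\varsigma H^2S^{5/2}A/\sqrt N)$.

Some optimal policy has $M\le HS+D$, because the visitation measures with value $V^{\pi^*}$ are the nonnegative solutions of $HS+D$ linear equations. If the ratio bound holds for such a policy, then $\widetilde O(\varsigma H^2(HS+D)/\epsilon^2)$ trajectories suffice for error $\epsilon$, with no knowledge of $\varsigma$. For $D\le HS$ and $\varsigma\ge2$, this matches the single-objective lower bound $\Omega(\varsigma H^3S/\epsilon^2)$ of Xie et al. (2021).

The path uncertainty is also the right quantity for uneven counts.

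**Theorem 3 (Information-theoretic lower bound).** *Let $H\ge3$ and $T=\lfloor(H-1)/2\rfloor$. Let $p$ be any finitely supported distribution on sequences $x=(n_1(x),\dots,n_T(x))$ of positive integers, and put*

$$u=\mathbb E_{x\sim p}\min\Big\{1,\Big(\sum_{t=1}^T\frac1{n_t(x)}\Big)^{1/2}\Big\}.$$

*There are a fixed design and a family of tabular CMOMDPs, with common $g$ and $\mathcal W^*$ and satisfying Assumption 1, such that:*

*(i) in every model, every policy has $u/2\le\mathrm{PathUncert}(\pi)\le\sqrt2\,u$;*

*(ii) for every algorithm, some model gives $\mathbb E\,\mathrm{SubOpt}(\widehat\pi)=\mathbb E\,\mathrm{Violation}(\widehat\pi)\ge Hu/192$.*

*Proof of Theorem 3.* See Appendix A.5. □

## 5 Conclusion

For tabular CMOMDPs with independent data, the worst-case error permitted by the visit counts is $H\cdot\mathrm{PathUncert}$, up to logarithms and the dependence on $\rho$. TEPID attains it with a logarithmic number of soft dual problems. For general models and adaptively collected data we prove Theorem 1, but we do not claim the state-free rate of Theorem 2. Our lower bound is a worst case for each count profile, so finer bounds may hold on individual instances. We have not optimized the constants or the logarithmic factors.

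## A Proofs for Section 4

Along a trajectory, let $\mathcal H_h=\sigma(s_1,a_1,\dots,s_h)$ and $\mathcal G_h=\sigma(\mathcal H_h,a_h)$. The supporting Lemmas 5 and 6 are stated and proved in Appendix A.6.

### A.1 Proof of Theorem 1

Fix a dataset in $\mathcal E$ and a policy $\pi$. In this subsection only, write

$$U(\pi)=\mathbb E_\pi y_{H+1},\qquad\widehat U(\pi)=\widehat{\mathbb E}_\pi y_{H+1},\qquad I_h=\mathbf 1\{y_{h+1}<1\}.$$

Let $f\in[0,1]$ be a function of the trajectory that ignores everything after the first pair $(s_h,a_h)$ with $I_h=0$. Define $Y_h=\widehat{\mathbb E}_\pi[f\mid\mathcal H_h]$ on all histories by backward recursion. Put $e_h=(\widehat P_h-P_h)Y_{h+1}$, where the kernels act on $s_{h+1}$. Under the true model,

$$Y_h=\mathbb E_\pi[Y_{h+1}+e_h\mid\mathcal H_h].$$

If $I_h=0$, then $Y_{h+1}$ does not depend on $s_{h+1}$, so $e_h=0$. If $I_h=1$, then (4) gives

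$$y_{h+1}^2-y_h^2\ge100(\Gamma_h^\sigma)^2,\qquad y_{h+1}-y_h\ge10\Gamma_h^0+\Gamma_h^c/H.$$

Lemma 5 therefore applies with $R=1$ and $\alpha=1/10$, and yields

$$|\widehat{\mathbb E}_\pi f-\mathbb E_\pi f|=\Big|\mathbb E_\pi\sum_he_h\Big|\le\tfrac12U(\pi).\tag{8}$$

Taking $f=y_{H+1}$ shows that $\frac12U(\pi)\le\widehat U(\pi)\le\frac32U(\pi)$.

We now pass from $V^\pi$ to $\widetilde V^\pi$ in three moves.

- Inserting the indicators $I_h$ changes the value by at most $H\Pr_\pi(y_{H+1}=1)\le HU(\pi)$.
- Replacing $P$ by $\widehat P$ changes it by at most $HU(\pi)$. This is (8) for $f=\frac12+\frac1{2H}\sum_h\theta^\top c_hI_h$ and all $\theta\in\Theta$.
- Replacing $c$ by $\widehat c$ changes it by at most $\widehat{\mathbb E}_\pi\sum_h\Gamma_h^cI_h\le H\widehat U(\pi)$.

Hence $\|V^\pi-\widetilde V^\pi\|\le5H\widehat U(\pi)$ for every $\pi$. It follows that

$$\begin{aligned}F(V^{\widehat\pi})&\le F(\widetilde V^{\widehat\pi})+5H\widehat U(\widehat\pi)\le F(\widetilde V^\pi)+5H\widehat U(\pi)+\eta\\&\le F(V^\pi)+10H\widehat U(\pi)+\eta\le F(V^\pi)+15HU(\pi)+\eta.\end{aligned}$$

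Finally, $\sqrt{(b+b')^2+t}\le\sqrt{b^2+t}+b'$ for nonnegative $b,b',t$. By induction in (4),

$$y_{H+1}\le10\Big(\sum_h(\Gamma^\sigma_h)^2\Big)^{1/2}+\sum_h\big(10\Gamma_h^0+\Gamma_h^c/H\big).$$

Together with $y_{H+1}\le1$, this proves the theorem. □

### A.2 Proof of Lemma 2

Condition on folds $0,\dots,k-1$, so that $\widehat c$ and $\pi^k$ are fixed. The policy $\pi^k$ gives positive probability to every action. Set

$$R=(4K+5)H,\qquad\alpha=\sqrt{2\omega/\Lambda}=\frac H{5R}\le\frac1{10},\qquad|\theta|_c=\max_{h,s,a}|\theta^\top\widehat c_h(s,a)|.$$

The definition of $\gamma$ gives

$$\frac{2\iota}{m_h(s_h,a_h)}\le\frac{2\omega}{m_h(s_h,a_h)}\le\alpha^2(z_{h+1}-z_h)\ \text{ on live steps},\qquad U(\pi)\ge\frac1{\sqrt N}\ \text{ for all }\pi.\tag{9}$$

A soft minimum is 1-Lipschitz in the sup norm, and it lies between the minimum and the maximum. Backward induction in Algorithm 1 thus gives four facts.

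- **(V1)** $v_h^\theta(\cdot,1)=0$.
- **(V2)** $v^\theta_h\in[-H,R-H]$ for $\theta\in\Theta$, because the penalties telescope and $\beta_k+H\le(4K+3)H$.
- **(V3)** $\|v_h^\theta-v_h^{\theta'}\|_\infty\le H|\theta-\theta'|_c$ for all $\theta,\theta'\in\mathbb R^D$.
- **(V4)** For fixed $\theta$, the function $v_{h+1}^\theta$ depends on fold $k$ only through the samples at steps after $h$.

Define the errors

$$e_h^\theta=\sum_{s'}(\widehat P_h^k-P_h)(s'\mid s_h,a_h)\,v^\theta_{h+1}(s',z_{h+1}),\qquad\mathrm{Err}(\pi,\theta)=\mathbb E_\pi\sum_he_h^\theta.$$

By (V1), $e_h^\theta=0$ on steps that are not live. Algorithm 1 gives

$$\lambda_k\log\frac{\pi_h^\theta(a_h\mid s_h,z_h)}{\pi_h^k(a_h\mid s_h,z_h)}=v_h^\theta(s_h,z_h)-r_h^\theta-e_h^\theta-\mathbb E\big[v_{h+1}^\theta(s_{h+1},z_{h+1})\mid\mathcal G_h\big].\tag{10}$$

Sum over $h$ and take the expectation under any policy $\pi$. The values telescope, which leaves

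$$\lambda_k\mathrm{KL}(\pi\|\pi^\theta)=\theta^\top\overline V^\pi+(\beta_k+H)U(\pi)+\lambda_k\mathrm{KL}(\pi\|\pi^k)-v_1^\theta(s_1,0)+\mathrm{Err}(\pi,\theta).\tag{11}$$

**Lemma 3 (One multiplier).** *For a fixed $\theta\in\Theta$, with probability at least $1-2SAHNe^{-\iota}$,*

$$|\mathrm{Err}(\pi^\theta,\theta)|\le HU(\pi^\theta).$$

*Proof of Lemma 3.* Put $Y_h=H+v_h^\theta(s_h,z_h)\in[0,R]$, $y_h=\sqrt{z_h}$ and $\sigma_h^2=\operatorname{Var}(Y_{h+1}\mid\mathcal G_h)$. At most $SAHN$ tuples $(h,s,z,a)$ give live steps. By (V4), Bernstein's inequality applies to each of them after conditioning on the samples at later steps. With the stated probability, all live steps therefore satisfy

$$|e_h^\theta|\le\sigma_h\sqrt{\frac{2\iota}m}+\frac{2R\iota}{3m}\le\alpha\sigma_h\sqrt{y_{h+1}^2-y_h^2}+\alpha R(y_{h+1}-y_h).$$

Here we used (9) and $z_{h+1}-z_h\le2(y_{h+1}-y_h)$. The final bound is trivial on the other steps.

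Fix such a fold and run $\pi^\theta$ in the true model. The left side of (10) has nonnegative conditional mean given $\mathcal H_h$. Since $r_h^\theta\ge-1\ge-R/(2H)$,

$$\mathbb E[Y_{h+1}\mid\mathcal H_h]-Y_h\le\frac R{2H}+\mathbb E\big[|e_h^\theta|\mid\mathcal H_h\big].$$

Lemma 5 now gives $\mathbb E_{\pi^\theta}\sum_h|e^\theta_h|\le5\alpha RU(\pi^\theta)=HU(\pi^\theta)$. □

**Lemma 4 (One policy).** *For a fixed policy $\pi$, with probability at least $1-2e^{-\iota}$,*

$$\sup_{\theta\in\Theta}\mathrm{Err}(\pi,\theta)\le HU(\pi).$$

*Proof of Lemma 4.* We call $X$ $w$-sub-Gaussian if $\mathbb Ee^{tX}\le e^{t^2w^2/2}$ for all real $t$. Let $f_h$ be either $v_h^0$ or a difference $v_h^\theta-v_h^{\theta'}$ with fixed $\theta,\theta'$. Its oscillation is at most $b$, where $b=R$ in the first case by (V2), and $b=2H|\theta-\theta'|_c$ in the second by (V3).

Fix a state-action sequence $\tau$. Its counters are then deterministic. Put

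$$X_\tau=\sum_{h\text{ live}}\sum_{s'}(\widehat P^k_h-P_h)(s'\mid s_h,a_h)f_{h+1}(s',z_{h+1}).$$

Condition on the samples at steps after $h$. This fixes all later summands and, by (V4), the function $f_{h+1}$. By Hoeffding's lemma, the $h$-th summand is conditionally $b/(2\sqrt{m_h(s_h,a_h)})$-sub-Gaussian. Integrating out steps $1,\dots,H$ in turn and using (9), we find that $X_\tau$ is $w_\tau$-sub-Gaussian with

$$w_\tau=\frac{\alpha b\sqrt{z_{H+1}(\tau)}}{2\sqrt{2\omega}}.$$

Let $p_\tau$ be the probability of $\tau$ under $\pi$ in the true model. It does not depend on fold $k$. Put $X=\sum_\tau p_\tau X_\tau$ and $w=\sum_\tau p_\tau w_\tau=\alpha bU(\pi)/(2\sqrt{2\omega})$. If $b=0$, then $X=0$. Otherwise, Jensen's inequality gives

$$\mathbb Ee^{tX}\le\sum_\tau\frac{p_\tau w_\tau}w\,\mathbb Ee^{twX_\tau/w_\tau}\le e^{t^2w^2/2}.$$

Consequently, for every $\ell>0$,

$$\Pr\big(X>\tfrac12\alpha b\sqrt\ell\,U(\pi)\big)\le e^{-\ell\omega}.\tag{12}$$

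We now chain. Let $\mathcal N_0=\{0\}$, which covers $\Theta$ at radius $1$ in $|\cdot|_c$. For $1\le j\le K$, let $\mathcal N_j$ be the cover of radius $2^{-j}$ from Lemma 6.

Taking $b=R$ and $\ell=1$ in (12) gives $\mathrm{Err}(\pi,0)\le HU(\pi)/10$, except with probability $e^{-\omega}$.

At level $j$, at most $e^{2\cdot4^j\omega}$ pairs $(\theta,\theta')\in\mathcal N_j\times\mathcal N_{j-1}$ have $|\theta-\theta'|_c\le3\cdot2^{-j}$. Apply (12) with $b=6H2^{-j}$ and $\ell=4^{j+1}$. Except with probability $e^{-2\cdot4^j\omega}$, all these pairs satisfy

$$\mathrm{Err}(\pi,\theta)-\mathrm{Err}(\pi,\theta')\le6\alpha HU(\pi).$$

The failure probabilities sum to at most $2e^{-\omega}\le2e^{-\iota}$.

Given $\theta\in\Theta$, choose $\theta_j\in\mathcal N_j$ with $|\theta-\theta_j|_c\le2^{-j}$. By (V3), the choice of $K$, and (9),

$$|\mathrm{Err}(\pi,\theta)-\mathrm{Err}(\pi,\theta_K)|\le2H^22^{-K}\le\frac H{3N}\le\frac{HU(\pi)}3.$$

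Since $6\alpha K\le3/10$, telescoping gives $\mathrm{Err}(\pi,\theta)\le(\frac1{10}+\frac3{10}+\frac13)HU(\pi)\le HU(\pi)$. □

We can now prove Lemma 2. The trajectory laws of all policies form a compact convex polytope. On it, $\overline V^\pi$ and $U(\pi)$ are linear, and $\mathrm{KL}(\pi\|\pi^k)$ is convex and continuous. So (6) has a minimizer $\pi^\circ$. By (3) and the minimax theorem, some $\theta^\circ\in\Theta$ satisfies

$$\theta^{\circ\top}\overline V^\pi-F^*(\theta^\circ)+\beta_kU(\pi)+\lambda_k\mathrm{KL}(\pi\|\pi^k)\ge\Phi_k\qquad\text{for all }\pi.\tag{13}$$

Neither $\pi^\circ$ nor $\theta^\circ$ depends on fold $k$. Apply Lemma 3 to $\theta^\circ$ and Lemma 4 to $\pi^\circ$. The total failure probability is at most $4SAHNe^{-\iota}\le\xi/(K+1)$.

First use (11) with $\theta=\theta^\circ$ and $\pi=\pi^{\theta^\circ}$, for which the left side vanishes. Lemma 3 and (13) give $\mathsf D_k(\theta^\circ)\ge\Phi_k$. By the choice of $\theta^k$,

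$$v_1^{\theta^k}(s_1,0)\ge F^*(\theta^k)+\Phi_k-\eta.$$

Next use (11) with $\theta=\theta^k$ and $\pi=\pi^\circ$. The last display, (3) and Lemma 4 give

$$\begin{aligned}\lambda_k\mathrm{KL}(\pi^\circ\|\pi^{k+1})&\le F(\overline V^{\pi^\circ})+(\beta_k+2H)U(\pi^\circ)+\lambda_k\mathrm{KL}(\pi^\circ\|\pi^k)-\Phi_k+\eta\\&=2HU(\pi^\circ)+\eta.\end{aligned}$$

Finally, $\beta_{k+1}=\beta_k-4H$ and $\lambda_{k+1}=2\lambda_k$. Testing $\Phi_{k+1}$ with $\pi^\circ$ yields

$$\Phi_{k+1}\le F(\overline V^{\pi^\circ})+(\beta_k-4H)U(\pi^\circ)+4HU(\pi^\circ)+2\eta\le\Phi_k+2\eta.\qquad\square$$

### A.3 Proof of Theorem 2

**Fixed design.** Except with probability $2D_0SAHe^{-\iota}$, every triple with $m\ge1$ satisfies

$$\|\widehat c-c\|\le2\sqrt{2\iota/m}.$$

For the maximum norm, this follows from Hoeffding's inequality in each coordinate. For the Euclidean norm, it follows from $\mathbb E\|\widehat c-c\|\le m^{-1/2}$ and McDiarmid's inequality with differences $2/m$. By (9) and Cauchy–Schwarz, every policy then satisfies

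$$\|V^\pi-\overline V^\pi\|\le H\Pr\nolimits_\pi(z_{H+1}=1)+2\alpha\,\mathbb E_\pi\sum_h\sqrt{z_{h+1}-z_h}\le2HU(\pi).\tag{14}$$

Let $\pi^\circ$ attain $\Phi_{K+1}$, and put $\Delta=\mathrm{KL}(\pi^\circ\|\widehat\pi)$. Pinsker's inequality and $\lambda_{K+1}\ge6H\sqrt N$ give

$$\|V^{\widehat\pi}-V^{\pi^\circ}\|\le H\sqrt{2\Delta}\le\lambda_{K+1}\Delta+\frac{H^2}{2\lambda_{K+1}}\le\lambda_{K+1}\Delta+\frac H{\sqrt N}.$$

Since $\beta_{K+1}=2H$, (14) implies $F(V^{\widehat\pi})\le\Phi_{K+1}+H/\sqrt N$.

At the other end, $\mathrm{KL}(\pi\|\pi^1)\le H\log A$ for every $\pi$, and $\beta_1=(4K+2)H$. Thus (14) gives

$$\Phi_1\le F(V^\pi)+(4K+4)HU(\pi)+H/\sqrt N.$$

On the events of Lemma 2, $\Phi_{K+1}\le\Phi_1+2H/\sqrt N$. Using $U(\pi)\ge1/\sqrt N$, we conclude that

$$F(V^{\widehat\pi})\le F(V^\pi)+(4K+8)HU(\pi)\qquad\text{for all }\pi.\tag{15}$$

**Independent trajectories.** Attach to each triple an infinite i.i.d. list of outcomes. Take the lists independent of each other, of the coins and of the auxiliary trajectories. Generate the main trajectories in order, reading the next unused entry at each visit. This reproduces the law of the dataset.

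Given the coins and the auxiliary trajectories, the first $\widetilde n$ entries of the lists form a fixed design. The preceding argument applies to a run of TEPID on those entries. That run coincides with the actual one whenever $\widetilde n\le n^{\rm main}$ at all triples.

A trajectory visits each triple at most once. Given the dataset, therefore, $n^{\rm aux}\sim\mathrm{Bin}(n,\frac12)$. By Hoeffding's inequality, except with probability $2SAHe^{-\iota}$, every triple with $n\ge8\iota$ has $n/4\le n^{\rm aux}\le3n/4$. On this event:

- if $\widetilde n>0$, then $n\ge8\iota$, so $\widetilde n\le n^{\rm aux}/3\le n/4\le n^{\rm main}$;
- if $n\ge32\iota$, then $n^{\rm aux}\ge8\iota$, so $\widetilde n\ge n^{\rm aux}/6\ge n/24$.

Hence (15) also holds under Assumption 2(b). In both cases, the total failure probability is at most

$$\frac{K\xi}{K+1}+(2D_0+2)SAHe^{-\iota}\le\xi.$$

**From the counter to the counts.** We claim that $\gamma\le96(K+1)\Lambda/n$ at every triple. This is trivial if $n\le96(K+1)\Lambda$. Otherwise $\widetilde n\ge n/24\ge K+1$, so $m\ge n/(48(K+1))$. The claim then follows from $\gamma\le\Lambda/m+1/N\le2\Lambda/m$.

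Since $z_{H+1}=\min\{1,\sum_h\gamma_h(s_h,a_h)\}$, we obtain

$$U(\pi)\le\sqrt{96(K+1)\Lambda}\cdot\mathrm{PathUncert}(\pi).$$

With (15), this proves (7). Lemma 1 gives the remaining claims. □

### A.4 Proof of Corollary 1

Each count $n$ is a sum of independent indicators with mean $N\bar d$. By the Chernoff bound, except with probability $SAHe^{-\iota}\le\xi$, every triple with $N\bar d\ge8\iota$ has $n\ge N\bar d/2$. On this event, $\min\{1,1/n\}\le8\iota/(N\bar d)$ at all triples. Jensen's inequality gives

$$\mathrm{PathUncert}(\pi^*)^2\le\mathbb E_{\pi^*}\sum_h\min\Big\{1,\frac1{n_h(s_h,a_h)}\Big\}\le\frac{8\iota C^*}N.$$

Now apply (7). □

### A.5 Proof of Theorem 3

For $x$ in the support of $p$, put

$$Z(x)=\sum_t\frac1{n_t(x)},\qquad q_t(x)=\frac1{2n_t(x)Z(x)},\qquad\delta(x)=\frac18\min\{1,\sqrt{Z(x)}\}.$$

Note that $\sum_tq_t(x)=1/2$.

**Models.** The states are $s_1$, the sequences $x$, and two absorbing states called *good* and *bad*. The actions are $\pm1$. The models are indexed by signs $\zeta_{t,x}\in\{\pm1\}$.

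Step 1 leads to $x\sim p$ under either action. At step $t+1$ with $t\in[T]$, the process leaves $x$ with probability $q_t(x)$. If it leaves after action $a$, it enters the bad state with probability $\frac12-a\zeta_{t,x}\delta(x)$, and the good state otherwise. All other transitions are self-loops.

Take $D=1$. The cost is $1$ in the bad state at steps $T+2,\dots,H$, and $0$ elsewhere. There are $H-T-1\ge H/3$ such steps. Playing $a=\zeta_{t,x}$ minimizes the value, and the minimum $V^*$ does not depend on $\zeta$. Set $g(v)=v$ and $\mathcal W^*=[0,V^*]$. Then

$$\mathrm{SubOpt}(\pi)=\mathrm{Violation}(\pi)=V^\pi-V^*\ge0,$$

so Assumption 1 holds for every $\rho$.

**Design.** Give each triple $(t+1,x,a)$ exactly $n_t(x)$ samples. Give every other triple at least $H/\min_xZ(x)$ samples. Along any trajectory through $x$, the inverse counts sum to at most $2Z(x)$. With conditional probability at least $1/2$, the trajectory never leaves $x$, and then they sum to at least $Z(x)$. This proves (i).

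**Testing.** Let $\varepsilon_{t,x}$ be the probability that $\widehat\pi$ plays $-\zeta_{t,x}$ at step $t+1$, given that it is still at $x$. The probability of leaving does not depend on the actions, so this conditional law of the action is determined by $\widehat\pi$ alone. The process is at $x$ at that step with probability at least $p(x)/2$. Hence

$$V^{\widehat\pi}-V^*\ge\sum_{x,t}\frac{p(x)}2\cdot q_t(x)\cdot2\delta(x)\cdot\frac H3\cdot\varepsilon_{t,x}.$$

For $\delta\le1/4$, the relative entropy between Bernoulli laws with means $\frac12\pm\delta$ is at most $16\delta^2$. Two models that differ only in $\zeta_{t,x}$ thus give datasets with relative entropy at most

$$2n_t(x)q_t(x)\cdot16\delta(x)^2=16\delta(x)^2/Z(x)\le1/4.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniformly random signs, therefore, $\mathbb E\varepsilon_{t,x}\ge1/4$. The average of $\mathbb E[V^{\widehat\pi}-V^*]$ over the models is at least $\frac H{24}\sum_xp(x)\delta(x)=Hu/192$. This proves (ii). □

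### A.6 Supporting lemmas and proofs

**Lemma 5 (Errors add in quadrature).** *Let $Y_h\in[0,R]$ be $\mathcal H_h$-measurable, and put $\sigma_h^2=\operatorname{Var}(Y_{h+1}\mid\mathcal G_h)$. Let $e_h$ and $y_{h+1}$ be $\mathcal G_h$-measurable, with $0=y_1\le\dots\le y_{H+1}\le1$. Suppose that, for some $0<\alpha\le1/10$ and all $h\in[H]$,*

$$|e_h|\le\alpha\sigma_h\sqrt{y_{h+1}^2-y_h^2}+\alpha R(y_{h+1}-y_h),\tag{16}$$

$$\mathbb E[Y_{h+1}\mid\mathcal H_h]-Y_h\le\frac R{2H}+\mathbb E\big[|e_h|\mid\mathcal H_h\big].\tag{17}$$

*Then $\mathbb E\sum_h|e_h|\le5\alpha R\,\mathbb Ey_{H+1}$.*

*Proof of Lemma 5.* Put $d_i=Y_i-\mathbb E[Y_{i+1}\mid\mathcal H_i]$ and $W_h=\mathbb E[\sum_{i\ge h}\sigma_i^2\mid\mathcal H_h]$. The law of total variance gives

$$\mathbb E[\sigma_i^2\mid\mathcal H_i]\le\mathbb E[Y_{i+1}^2\mid\mathcal H_i]-(Y_i-d_i)^2\le\mathbb E[Y_{i+1}^2\mid\mathcal H_i]-Y_i^2+2R(d_i)_+.$$

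Write $(d_i)_+=d_i+(-d_i)_+$. By telescoping, $\mathbb E[\sum_{i\ge h}d_i\mid\mathcal H_h]\le R$. By (17), (16) and Cauchy–Schwarz,

$$\mathbb E\Big[\sum_{i\ge h}(-d_i)_+\,\Big|\,\mathcal H_h\Big]\le\frac R2+\alpha\sqrt{W_h}+\alpha R.$$

Summing the variance bounds gives $W_h\le(4+2\alpha)R^2+2\alpha R\sqrt{W_h}$. Since $\alpha\le1/10$, this forces $W_h\le5R^2$. Therefore

$$\mathbb E\Big[\sum_{i\ge h}\sigma_i^2\,\Big|\,\mathcal G_h\Big]=\sigma_h^2+\mathbb E[W_{h+1}\mid\mathcal G_h]\le8R^2.$$

The increment $y_{h+1}-y_h$ is $\mathcal G_h$-measurable, so

$$\mathbb E\sum_i\sigma_i^2y_{i+1}=\mathbb E\sum_h(y_{h+1}-y_h)\sum_{i\ge h}\sigma_i^2\le8R^2\,\mathbb Ey_{H+1}.$$

Since $y_{h+1}^2-y_h^2\le2y_{h+1}(y_{h+1}-y_h)$, Cauchy–Schwarz yields

$$\mathbb E\sum_h\sigma_h\sqrt{y_{h+1}^2-y_h^2}\le\Big(\mathbb E\sum_h\sigma_h^2y_{h+1}\Big)^{1/2}\big(2\,\mathbb Ey_{H+1}\big)^{1/2}\le4R\,\mathbb Ey_{H+1}.$$

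Summing (16) over $h$ completes the proof. □

The last lemma is standard. Its Euclidean case is the perceptron argument of Zhang (2002), and the other case is Maurey's sampling argument.

**Lemma 6 (Covering the multipliers).** *For $0<u\le1$, there is a set $\mathcal N\subset\mathbb R^D$, depending only on $\widehat c$ and $u$, such that $\log|\mathcal N|\le\omega/u^2$ and every $\theta\in\Theta$ has some $\theta'\in\mathcal N$ with $|\theta-\theta'|_c\le u$.*

*Proof of Lemma 6.* List the vectors $\widehat c_h(s,a)$ as $x_1,\dots,x_q$, where $q=SAH$. They have norm at most $1$, and $\log(4q)\le\iota$.

For the Euclidean norm, start from $\theta'=0$. While some $i$ has $|(\theta-\theta')^\top x_i|>u$, add $\pm ux_i$ to $\theta'$, with the sign of that inner product. Each update lowers $\|\theta-\theta'\|_2^2$ by at least $u^2$, so there are at most $u^{-2}$ updates. The number of possible outputs is at most $(2q+1)^{1/u^2}\le e^{\omega/u^2}$.

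For the maximum norm, every $\theta\in\Theta$ is the mean of a random vector equal to zero or to a signed coordinate vector. Let $\theta'$ be the average of $\ell=\lceil2\log(4q)/u^2\rceil\le3\iota/u^2$ independent copies. By Hoeffding's inequality,

$$\Pr(|\theta-\theta'|_c>u)\le2qe^{-\ell u^2/2}\le1/2.$$

So the possible averages form a cover, and there are at most $(2D+1)^\ell\le e^{\omega/u^2}$ of them. □
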